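\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Exact generalized Hessians of optimal value functions]{Exact generalized Hessians of optimal value functions without second order conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Second order formulas for the optimal value function of a parametric nonlinear program are normally derived from a second order sufficient condition, or from another hypothesis that makes the optimal solutions stable. We show that such hypotheses can be dropped. Suppose that the program is convex in the decision variable, satisfies Slater's condition, has nonempty bounded solution sets, and has data with Lipschitz Hessians. Then the classical upper bound for the second order directional derivative of the value function is exact at every parameter. For unperturbed feasible sets, under linear independence of the active constraints, and in several other cases, we deduce exact formulas for the second subderivative and the regular generalized Hessian at every point. For nonconvex programs with sufficiently smooth data, we prove that Fiacco's Hessian formula and an extension of it to kinks hold almost everywhere. This determines the limiting generalized Hessian at every point up to a convexification. Counterexamples show that the classes $C^{2,1}$ for the convex expansion and $C^{m+1}$ for Fiacco's formula, with $m$ decision variables, cannot be lowered on the H\"older scale.
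\end{abstract}
\maketitle

\section{Introduction}

\subsection{Aim of the work}
Let $X\subseteq\R^n$ be open, and let $f:X\times\R^m\to\R$ and $g:X\times\R^m\to\R^p$ be twice continuously differentiable. This paper is about the optimal value function
\begin{equation}\label{P}
\varphi(x):=\min_y\,\{f(x,y)\mid g(x,y)\le0\}.
\end{equation}
We write $S(x)$ for the set of optimal solutions, $L:=f+u^\top g$ for the Lagrangian, and $\Lambda(x,y)$ for the set of Lagrange multipliers. The problem is called \emph{convex} if $f(x,\cdot)$ and all $g_i(x,\cdot)$ are convex for every $x\in X$. Nothing is then required of the dependence on $x$ beyond smoothness.

Minimax, semi-infinite and bilevel programs all contain such a function, and Newton methods for them need its second derivatives. With this motivation, Zemkoho \cite{Z} studied the generalized Hessian of $\varphi$, that is, the coderivative of its subdifferential. He obtained upper estimates through the coderivatives of $S$ and $\Lambda$. They assume that $f$ is concave in $x$, or that $S$ is single-valued and Lipschitz, or that those coderivatives satisfy qualification conditions. He pointed out that the estimates can be much too large, and he left exact formulas, even for linear and quadratic data, to later work.

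The known exact second order formulas rest on stability of the solutions. Fiacco's Hessian formula \cite[Chapter 3]{F} assumes linear independence, strict complementarity and a second order sufficient condition. For second order directional derivatives there is a classical upper bound that needs only a constraint qualification. For general nonlinear programs, the matching lower bounds known to us assume a second order sufficient or growth condition, or Lipschitz behaviour of nearly optimal solutions; see \cite{AC,BI,See,Sh85,Sh88} and \cite[Chapters 4 and 5]{BS}. A similar Lipschitz assumption enters the second order conditions for degenerate minimax problems in \cite{CKK}. At first order, by contrast, Gol'shtein's formula \cite{G} for convex problems needs no such assumption. Our aim is to remove it at second order too.

Two lines of work on shadows come closest to ours. Kiselman \cite{K} proved that a convex body in $\R^3$ with $C^{2,1}$ boundary has a twice differentiable shadow. This corresponds to the unconstrained, jointly convex case of \eqref{P} with $n=m=1$, and the insight that Lipschitz second derivatives can replace nondegeneracy is his. Sedykh \cite{Sed} showed that twice differentiability fails in higher dimensions. Ancona \cite{A} characterized convexity, subharmonicity and $C^{1,1}$ regularity of a shadow through the behaviour of $f$ near the minimizers, and gave an expression for its Hessian in the $C^{1,1}$ case. The unconstrained case of Subsection \ref{s:ae} is close to that work, and we claim no priority for it.

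More recently, the first order formula has been justified almost everywhere for definable data \cite{BPT}, and Fiacco's assumptions have been shown to hold almost everywhere after a random perturbation of the data \cite{JHHZ}. We use neither definability nor perturbations.

\subsection{Main results and organization}
The following assumption is in force throughout.
\begin{itemize}
\item[(A)] $S$ is nonempty-valued and locally bounded on $X$, and the Mangasarian--Fromovitz constraint qualification (MFCQ) in $y$ holds at every point of $\gph S$.
\end{itemize}
For a convex problem, (A) holds near any parameter at which Slater's condition holds and the solution set is nonempty and bounded.

Let the problem be convex with $C^{2,1}$ data, that is, with locally Lipschitz Hessians. In Section \ref{s:exp} we prove that the classical upper bound for the second order directional derivative is always exact (Theorem \ref{t:exp}). Solutions and multipliers may both be nonunique, the objective may be infinitely flat, and the solutions need not move at any H\"older rate.

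In Section \ref{s:convex} we pass to generalized Hessians. For $v$ in the Clarke subdifferential $\bar\partial\varphi(x)$, put $\Lambda(x,y,v):=\{u\in\Lambda(x,y)\mid\nabla_xL(x,y,u)=v\}$ and
\begin{equation}\label{Q}
Q_{x,v}(h):=\inf_{y,d}\ \max_{u\in\Lambda(x,y,v)}\ (h,d)^\top\nabla^2_{(x,y)}L(x,y,u)\,(h,d).
\end{equation}
The infimum runs over all $y\in S(x)$ with $\Lambda(x,y,v)\ne\emptyset$ and all $d$ such that
\begin{equation}\label{crit}
\nabla f(x,y)(h,d)=\ip vh,\qquad \nabla g_i(x,y)(h,d)\le0\ \text{ whenever } g_i(x,y)=0 .
\end{equation}
Set $\sigma=-1$ if the feasible set is unperturbed or the linear independence constraint qualification (LICQ) holds. Set $\sigma=1$ if the problem is jointly convex, or $S$ is single-valued and Lipschitz, or $\nabla^2_{yy}f$ is positive definite. In each case, Theorem \ref{t:main} shows that the tangent cone to $\gph\bar\partial\varphi$ at \emph{every} point $(x,v)$ is
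\begin{equation}\label{T}
\mathcal T(x,v):=\big\{(h,w)\ \big|\ \sigma w\in\partial\big(\tfrac12\cl(\sigma Q_{x,v})\big)(h)\big\},
\end{equation}
where $\cl$ is the lower semicontinuous hull. The regular generalized Hessian is therefore
\begin{equation}\label{reg}
\widehat\partial^2\varphi(x|v)(x^*)=\{z\mid\ip zh\le\ip{x^*}w\ \text{ for all }(h,w)\in\mathcal T(x,v)\},
\end{equation}
and the limiting one is the outer limit of these sets. No derivative of $S$ or $\Lambda$ appears. The cases listed include both convex settings of \cite[Section 4]{Z}.

Without convexity, such formulas fail at individual points. Section \ref{s:nonconvex} shows that they fail only on null sets. For $C^{m+1}$ data, (A) alone implies Fiacco's formula at almost every $x$, for every solution and every multiplier (Theorem \ref{t:ae}). Under LICQ or for unperturbed feasible sets, and for smoother data, we compute the regular generalized Hessian at almost every point of $\gph\bar\partial\varphi$, including the part above the kinks of $\varphi$. This gives the limiting one at every point, up to convex hulls of slices (Theorem \ref{t:graph}). Section \ref{s:final} discusses the limits of these results.

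\section{Notation and basic tools}

We follow the terminology of \cite{RW}. The symbols $T_C$, $\widehat N_C$ and $N_C$ denote the contingent cone to $C$, its polar and the limiting normal cone, and $\partial$ is the limiting subdifferential. It is standard that, under (A), $\varphi$ is locally Lipschitz, $\gph S$ is closed in $X\times\R^m$, and $\Lambda$ is locally bounded on $\gph S$ with nonempty polytopes as values; cf.\ \cite{BS,GD}. With $\Gamma:=\gph\bar\partial\varphi$, the \emph{(limiting) generalized Hessian} at $(x,v)\in\Gamma$ is
\[
\partial^2\varphi(x|v)(x^*):=\{z\mid(z,-x^*)\in N_\Gamma(x,v)\}.
\]
The \emph{regular} one, $\widehat\partial^2\varphi$, is defined with $\widehat N_\Gamma$ in place of $N_\Gamma$.

A function $\psi$ is \emph{weakly convex} if each point has a neighborhood on which $\psi+\frac\rho2|\cdot|^2$ is convex for some $\rho\ge0$. In that case $\partial\psi=\bar\partial\psi$, and $\psi'(x;\cdot)$ is the support function of $\partial\psi(x)$. For $(x,v)\in\Gamma$, put
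\[
\Delta_t(h):=2t^{-2}\big(\varphi(x+th)-\varphi(x)-t\ip vh\big).
\]
The next result is \cite[Theorems 13.40 and 13.57]{RW}, applied to $\sigma\varphi$.

\begin{thm}\label{t:RW}
Let $\sigma\in\{1,-1\}$, let $\sigma\varphi$ be weakly convex, and let $(x,v)\in\Gamma$. If $\sigma\Delta_t$ epi-converges to a function $\vartheta$ as $t\downarrow0$, then
\[
T_\Gamma(x,v)=\{(h,w)\mid\sigma w\in\partial(\tfrac12\vartheta)(h)\}\quad\text{and}\quad\sigma T_\Gamma(x,v)\subseteq\gph\partial^2\varphi(x|v).
\]
\end{thm}

Fix $(x,y)\in\gph S$, and let $I=I(x,y)$ be the set of active indices. Subscripts $x$ and $y$ on the data denote partial derivatives. For a function $c$ of $(x,y)$, we write $c'(h,d)$ and $c''(h,d)$ for its first and second derivatives at this point in the direction $(h,d)$, and we set $L''_u:=f''+\sum_iu_ig_i''$. Linear programming duality gives
\[
\ell_y(h):=\min_d\,\{f'(h,d)\mid g_I'(h,d)\le0\}=\max_{u\in\Lambda(x,y)}\ip{L_x(x,y,u)}h .
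\]
Let $D_y(h)$ and $\Lambda_y(h)$ be the nonempty solution sets of these two programs. For $r\in\R^n$, define
\[
\Theta(d,u):=\ip{L_x(x,y,u)}r+L_u''(h,d),\qquad
q_y(h,r):=\inf_{d\in D_y(h)}\ \max_{u\in\Lambda_y(h)}\Theta(d,u).
\]
Note that $q_y(h,r)\in[-\infty,\infty)$. We need the classical upper bound (cf.\ \cite[Section 4.7]{BS}) with varying directions, so we include its proof.

\begin{prop}\label{p:up}
Let $(x,y)\in\gph S$ and $d\in D_y(h)$. Let $t_k\downarrow0$ and $(h_k,d_k)\to(h,d)$ with $g_I'(h_k,d_k)\le0$, and put $x_k:=x+t_kh_k+\frac12t_k^2r$. For each $\varepsilon>0$ there are $y_k\to y$ such that, for large $k$, $g(x_k,y_k)\le0$ and
\[
f(x_k,y_k)\le\varphi(x)+t_kf'(h_k,d_k)+\tfrac12t_k^2\Big(\max_{u\in\Lambda_y(h)}\Theta(d,u)+\varepsilon\Big).
\]
\end{prop}

\begin{proof}
Let $J:=\{i\in I\mid g_i'(h,d)=0\}$. By complementary slackness, $\Lambda_y(h)$ consists of the multipliers supported in $J$. By duality, the maximum in the statement is therefore the value of
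\[
\min_z\,\{f'(r,z)+f''(h,d)\mid g_i'(r,z)+g_i''(h,d)\le0,\ i\in J\}.
\]
By MFCQ, this program has an $\varepsilon/2$-optimal point $z$ that satisfies the inequalities strictly. Taylor's formula shows that $y_k:=y+t_kd_k+\frac12t_k^2z$ has the required properties.
\end{proof}

\section{On the second order expansion of the optimal value function}\label{s:exp}

In this section and the next, the problem is convex and $f,g$ are of class $C^{2,1}$. Then $S(x)$ is compact and convex, and $\Lambda(x):=\Lambda(x,y)$ does not depend on $y\in S(x)$. For $u\in\Lambda(x)$, the function $L(x,\cdot,u)$ has minimum $\varphi(x)$ and attains it at all points of $S(x)$.

The usual lower bounds expand the data along the perturbed solutions, so they need a rate of convergence for those solutions. We expand along an approximate Karush--Kuhn--Tucker (KKT) path instead. Its residual is $O(t^2)$, and convexity turns this into a lower bound on the whole feasible set.

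\begin{prop}\label{p:low}
Let $y\in S(x)$ and $q_y(h,r)>-\infty$, and put $x_t:=x+th+\frac12t^2r$. There are a constant $M$ and vectors $\xi_t$ with $|\xi_t|\le M$ such that, for all small $t>0$ and all $y'$ with $g(x_t,y')\le0$,
\begin{equation}\label{key}
f(x_t,y')\ge\varphi(x)+t\ell_y(h)+\tfrac12t^2\big(q_y(h,r)+\ip{\xi_t}{y'-y}\big)-Mt^3 .
\end{equation}
\end{prop}

\begin{proof}
The function $\Theta$ is convex in $d$ and affine in $u$, and $\Lambda_y(h)$ is compact. The minimax theorem gives $u\in\Lambda_y(h)$ with $\inf_{d\in D_y(h)}\Theta(d,u)=q_y(h,r)$. This is a quadratic program with finite value, so it has a solution $d$. By complementary slackness, its constraints can be written as $g_i'(h,d)\le0$ for $i\in I$, with equality when $u_i>0$. Its optimality conditions provide $e\in\R^p$, supported in $I$, with
\begin{equation}\label{QP}
L_{yx}h+L_{yy}d+g_y^\top e=0,\qquad\ip e{g'(h,d)}=0,\qquad e_i\ge0\ \text{ if }u_i=0 .
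\end{equation}
Put $y_t:=y+td$ and $u_t:=u+te$. Then $u_t\ge0$ for small $t>0$. Since the Hessians are locally Lipschitz, the first equation in \eqref{QP} yields
\[
L_y(x_t,y_t,u_t)=t\,(L_{yx}h+L_{yy}d+g_y^\top e)+O(t^2)=O(t^2).
\]
Thus $\xi_t:=2t^{-2}L_y(x_t,y_t,u_t)$ is bounded. The second equation yields $\ip e{g(x_t,y_t)}=O(t^2)$, so
\[
L(x_t,y_t,u_t)=L(x_t,y_t,u)+O(t^3)=\varphi(x)+t\ell_y(h)+\tfrac12t^2q_y(h,r)+O(t^3).
\]
Finally, $L(x_t,\cdot,u_t)$ is convex. For feasible $y'$ we obtain
\[
f(x_t,y')\ge L(x_t,y',u_t)\ge L(x_t,y_t,u_t)+\tfrac12t^2\ip{\xi_t}{y'-y-td},
\]
and \eqref{key} follows.
\end{proof}

\begin{thm}\label{t:exp}
Let problem \eqref{P} be convex with $C^{2,1}$ data, and let $x\in X$ and $h,r\in\R^n$. Then $\varphi'(x;h)=\min_{y\in S(x)}\ell_y(h)$. If $S_h$ denotes the set where this minimum is attained, then
\begin{equation}\label{exp}
\lim_{t\downarrow0}\frac{\varphi(x+th+\frac12t^2r)-\varphi(x)-t\varphi'(x;h)}{\frac12t^2}=\min_{y\in S_h}q_y(h,r)\in[-\infty,\infty).
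\end{equation}
\end{thm}

\begin{proof}
Take any $t_k\downarrow0$ and $y_k\in S(x_{t_k})$. After passing to a subsequence, $y_k\to\bar y\in S(x)$. For each $u\in\Lambda(x)$ we have $L(x,y_k,u)\ge\varphi(x)$, and hence
\[
\varphi(x_{t_k})\ge L(x_{t_k},y_k,u)\ge\varphi(x)+t_k\ip{L_x(x,\bar y,u)}h+o(t_k).
\]
On the other hand, Proposition \ref{p:up} gives $\varphi(x_{t_k})\le\varphi(x)+t_k\ell_y(h)+O(t_k^2)$ for each $y\in S(x)$. Together these prove the first assertion, which is Gol'shtein's formula, and show that $\bar y\in S_h$.

By Proposition \ref{p:up}, the upper limit of the quotient in \eqref{exp} is at most $\inf_{y\in S_h}q_y(h,r)$. This finishes the proof if $q_{\bar y}(h,r)=-\infty$. Otherwise apply \eqref{key} at $\bar y$ with $y'=y_k$. Since $\ip{\xi_{t_k}}{y_k-\bar y}\to0$, the lower limit along the subsequence is at least $q_{\bar y}(h,r)$. So the infimum is attained at $\bar y$ and equals the limit along the subsequence. As the sequence $t_k$ was arbitrary, \eqref{exp} holds.
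\end{proof}

\begin{rem}\label{r:nonconvex}
Convexity at the reference parameter alone is not enough. For $f=y^4-2xy^2$ and $g=y^2-1$ we have $\varphi(x)=-\max\{x,0\}^2$ near $0$, whereas the right side of \eqref{exp} vanishes at $x=0$.
\end{rem}

Nor can the Lipschitz condition on the Hessians be replaced by a H\"older condition. In particular, the theorem is false in the customary $C^2$ setting.

\begin{example}\label{e:holder}
Let $n=m=1$, $X=(-1,1)$, $g=y^2-1$ and $0<\alpha<1$. With $R:=(x^2+y^2)^{1/2}$, put
\[
B(x,y):=-x^2R^\alpha+M(R-y)^{2+\alpha}.
\]
This function is homogeneous of degree $2+\alpha$. It is $C^4$ away from the origin, because $R-y=x^2/(R+y)$ near the positive $y$-axis. Hence it is $C^{2,\alpha}$ and vanishes to second order at the origin. Moreover,
\[
B_{yy}\ge\alpha x^2R^{\alpha-2}\big((2-\alpha)y^2R^{-2}-1\big)+2M(R-y)^{2+\alpha}R^{-2}.
\]
On the unit circle, the bracket in the first term is positive near $(0,1)$, and the second term is positive everywhere except at that point. So we can fix $M$ and $c>0$ with $B_{yy}\ge cx^2R^{\alpha-2}$ off the origin.

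Let $b$ be smooth, with $b=0$ on $(-\infty,1]$, $b'=1$ on $[2,\infty)$ and $0\le b''\le2$. Choose $\delta_0=1$ and $0<\delta_j\le\delta_{j-1}/4$ such that $\delta_j^{\alpha-1}\delta_{j-1}\to\infty$. Put $t_j:=\delta_j^4$, $s_j:=\frac c{18}t_j\delta_j^{\alpha-1}$ and
\[
f(x,y):=B(x,y)+\sum_{j\ge1}s_j(t_j-x)\,\delta_j\,b(y/\delta_j).
\]
The series converges locally in $C^3$, since $\sum_js_j\delta_j^{-2}<\infty$. Thus $f$ is $C^{2,\alpha}$ and vanishes to second order at the origin.

To check that $f_{yy}\ge0$, it suffices to consider $\delta_j\le y\le2\delta_j$ and $t_j<x<1$. There $R\le3\max\{x,\delta_j\}$, which gives $xR^{\alpha-2}\ge\frac19t_j\delta_j^{\alpha-2}$ both for $x\le\delta_j$ and for $x>\delta_j$. Therefore $f_{yy}\ge x(cxR^{\alpha-2}-2s_j/\delta_j)\ge0$, and the problem is convex.

Since $f(0,y)>0$ for $y\ne0$, we have $S(0)=\{0\}$. So $\varphi(0)$, $\varphi'(0;\cdot)$ and the right side of \eqref{exp} all vanish. However,
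\[
\frac{\varphi(2t_j)}{t_j^2}\le\frac{f(2t_j,\delta_{j-1})}{t_j^2}\le8Mt_j^\alpha-\frac c{36}\,\delta_j^{\alpha-1}\delta_{j-1}\longrightarrow-\infty .
\]
\end{example}

\section{Exact generalized Hessians in the presence of convexity}\label{s:convex}

To apply Theorem \ref{t:RW}, we must upgrade the limits along parabolas in \eqref{exp} to epi-convergence. Put $P(x,y):=\{L_x(x,y,u)\mid u\in\Lambda(x,y)\}$. We consider two situations.
\begin{itemize}
\item[(H$_-$)] $-\varphi$ is weakly convex, and $P(x,y)$ is a singleton for all $(x,y)\in\gph S$.
\item[(H$_+$)] $\varphi$ is weakly convex, and for each $x$ the set $P(x,y)$ is the same for all $y\in S(x)$.
\end{itemize}

\begin{prop}\label{p:H}
{\rm(i)} Condition {\rm(H$_-$)} holds if $g$ is independent of $x$, or if LICQ holds on $\gph S$. Convexity is not needed for this.

{\rm(ii)} For a convex problem, {\rm(H$_+$)} holds if {\rm(a)} $f$ and all $g_i$ are jointly convex, or {\rm(b)} $S$ is single-valued and locally Lipschitz, or {\rm(c)} $f_{yy}$ is positive definite everywhere.
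\end{prop}

\begin{proof}
(i) In both cases $P(x,y)$ is clearly a singleton. If $g$ is independent of $x$, then $\varphi$ is locally the minimum of a $C^2$ function over a fixed compact set, so $-\varphi$ is weakly convex. Under LICQ, near each $(x,y)\in\gph S$ the functions $g_I$ can be taken as some of the coordinates in $y$, and the feasible set becomes independent of the parameter. Finitely many such $C^2$ charts cover $\{x\}\times S(x)$. Near $x$, the function $\varphi$ is thus the minimum of finitely many functions of the previous type.

(ii) Let $x,x'$ lie in a small ball, and take $y\in S(x)$, $y'\in S(x')$ and $u\in\Lambda(x)$. We claim that, with a uniform constant $M$,
\[
\varphi(x')\ge L(x',y',u)\ge\varphi(x)+\ip{L_x(x,y,u)}{x'-x}-M|x'-x|^2 .
\]
In case (a) this holds with $M=0$. In the other cases it follows from
\[
L(x',y',u)\ge L(x',y,u)-M_1|x'-x|\,|y'-y|+\mu|y'-y|^2,
\]
which is valid with $\mu=0$ in case (b) and with some $\mu>0$ in case (c). Hence $\varphi$ is weakly convex and $P(x,y)\subseteq\partial\varphi(x)$. Since $\varphi'(x;\cdot)\le\ell_y$, the two sets are equal.
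\end{proof}

We will use the following observation. If $\Lambda(x,y,v)\ne\emptyset$, then $\ell_y(h)\ge\ip vh$. The set of $d$ satisfying \eqref{crit} is $D_y(h)$ in case of equality, and it is empty otherwise.

\subsection{Unperturbed feasible sets and linearly independent constraints}

\begin{thm}\label{t:minus}
Let the problem be convex with $C^{2,1}$ data, and let {\rm(H$_-$)} hold. Then $\bar\partial\varphi(x)=\bigcup_{y\in S(x)}P(x,y)$, and for each $(x,v)\in\Gamma$ the functions $-\Delta_t$ epi-converge to $-Q_{x,v}$.
\end{thm}

\begin{proof}
Fix $u\in\Lambda(x)$, and write $V(y):=L_x(x,y,u)$ and $Q:=Q_{x,v}$. For $y^0,y^1\in S(x)$ and $\lambda\in[0,1]$, the function
\[
x'\mapsto(1-\lambda)L(x',y^0,u)+\lambda L(x',y^1,u)-L\big(x',(1-\lambda)y^0+\lambda y^1,u\big)
\]
is nonnegative and vanishes at $x$. Its gradient at $x$ is therefore zero, which means that $V$ is affine on $S(x)$. So $V(S(x))$ is compact and convex. Since $\varphi'(x;h)=\min_{y\in S(x)}\ip{V(y)}h$, this set is $\bar\partial\varphi(x)$. It also follows that each $S_h$ is compact and convex. Note that
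\[
q_y(h,r)=q_y(h,0)+\ip{V(y)}r,\qquad Q(h)=\inf\{q_y(h,0)\mid y\in S(x),\ V(y)=v\}.
\]

Let $t_k\downarrow0$ and $h_k\to h$. Take $y\in S(x)$ with $V(y)=v$, and $d\in D_y(h)$. The nonempty polyhedra $D_y(h_k)$ are described by \eqref{crit}, so Hoffman's lemma gives $d_k\in D_y(h_k)$ with $d_k\to d$. Proposition \ref{p:up} now yields $\limsup_k\Delta_{t_k}(h_k)\le Q(h)$.

It remains to find $h_k\to h$ with $\liminf_k\Delta_{t_k}(h_k)\ge Q(h)$. We may assume $Q(h)>-\infty$. Pick $\bar y\in S(x)$ with $V(\bar y)=v$. Then $q_{\bar y}(h,0)$ is finite, and \eqref{key} holds at $\bar y$ with $r=0$. Inserting $y'\in S(x+th)$ gives $\varphi'(x;h)\ge\ell_{\bar y}(h)$. Hence $\bar y\in S_h$ and $\varphi'(x;h)=\ip vh$.

Next, for $y\in S_h$, insert into \eqref{key} the feasible points that Proposition \ref{p:up} provides near $y$. Along a sequence of values of $t$ for which $\xi_t$ has a limit $\xi$, this gives
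\[
q_y(h,0)\ge q_{\bar y}(h,0)+\ip\xi{y-\bar y}\qquad\text{for all }y\in S_h .
\]
In particular $q_y(h,0)$ is finite on $S_h$, so the same argument applies with any point of $S_h$ in place of $\bar y$. On $S_h$, the function $y\mapsto q_y(h,0)$ is thus a supremum of affine functions, hence convex and lower semicontinuous. Theorem \ref{t:exp} and the minimax theorem give
\begin{align*}
\sup_r\ \lim_{t\downarrow0}\Delta_t(h+\tfrac12tr)
&=\sup_r\ \min_{y\in S_h}\big\{q_y(h,0)+\ip{V(y)-v}r\big\}\\
&=\min\{q_y(h,0)\mid y\in S_h,\ V(y)=v\}\ \ge\ Q(h).
\end{align*}
A diagonal choice $h_k=h+\frac12t_kr_k$ with $t_kr_k\to0$ completes the proof.
\end{proof}

\subsection{Weakly convex value functions}

\begin{thm}\label{t:plus}
Let the problem be convex with $C^{2,1}$ data, and let {\rm(H$_+$)} hold. Then $\bar\partial\varphi(x)=P(x,y)$ for all $y\in S(x)$, and for each $(x,v)\in\Gamma$ the functions $\Delta_t$ epi-converge to $\cl Q_{x,v}$.
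\end{thm}

\begin{proof}
By Theorem \ref{t:exp}, $\varphi'(x;\cdot)$ is the support function of the polytope $P(x,y)$. This proves the first assertion and shows that $S_h=S(x)$ for all $h$. The domain of $Q:=Q_{x,v}$ is the polyhedral cone $C:=\{h\mid\varphi'(x;h)=\ip vh\}$. For $h\in C$, Theorem \ref{t:exp} gives
\[
G(h,r):=\lim_{t\downarrow0}\Delta_t(h+\tfrac12tr)=\min_{y\in S(x)}q_y(h,r)-\ip vr .
\]
For such $h$ we have $\Lambda(x,y,v)\subseteq\Lambda_y(h)$, and linear programming duality gives
\[
\inf_r\max_{u\in\Lambda_y(h)}\big\{\ip{L_x(x,y,u)-v}r+L''_u(h,d)\big\}=\max_{u\in\Lambda(x,y,v)}L_u''(h,d).
\]
Hence $\inf_rG(h,r)=Q(h)$. The upper epi-limit of $\Delta_t$ is thus at most $Q$. Being lower semicontinuous, it is at most $\cl Q$.

For the lower epi-limit, let $\varphi+\frac\rho2|\cdot|^2$ be convex near $x$. By Hoffman's lemma there is $c>0$ such that, for bounded $h$ and small $t$,
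\begin{equation}\label{hoff}
\Delta_t(h)+\rho|h|^2\ge2t^{-1}\big(\varphi'(x;h)-\ip vh\big)\ge ct^{-1}\dist(h,C).
\end{equation}
In particular, $G$ is finite on $C\times\R^n$. Let $t_k\downarrow0$, $h_k\to h$ and $\Delta_{t_k}(h_k)\to\beta<\infty$. By \eqref{hoff}, we can write $h_k=h_k'+\frac12t_kr_k$ with $h_k'\in C$ and $r_k$ bounded. Thus $h\in C$, and we may assume $r_k\to r$. Put
\[
G_k(a):=\Delta_{t_k}(a+\tfrac12t_kr)+\rho\,|a+\tfrac12t_kr|^2 .
\]
Since $\varphi$ is locally Lipschitz, $G_k(h_k')\to\beta+\rho|h|^2$. On any fixed ball the $G_k$ are eventually convex, and they converge pointwise on $C$ to $G(\cdot,r)+\rho|\cdot|^2$. The convergence is therefore uniform on compact subsets of $\ri C$.

Fix $a\in\ri C$ and $\lambda\in(0,1)$, and let $h^\lambda:=(1-\lambda)h+\lambda a\in\ri C$. Passing to the limit in $G_k((1-\lambda)h_k'+\lambda a)\le(1-\lambda)G_k(h'_k)+\lambda G_k(a)$, and using $Q\le G(\cdot,r)$ on $C$, we find
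\[
Q(h^\lambda)+\rho|h^\lambda|^2\le(1-\lambda)(\beta+\rho|h|^2)+\lambda\big(G(a,r)+\rho|a|^2\big).
\]
Letting $\lambda\downarrow0$ gives $(\cl Q)(h)\le\beta$.
\end{proof}

\subsection{The generalized Hessian}

\begin{thm}\label{t:main}
Let the problem be convex with $C^{2,1}$ data. Suppose that {\rm(H$_+$)} holds and $\sigma=1$, or that {\rm(H$_-$)} holds and $\sigma=-1$. Then the following hold at every $(x,v)\in\Gamma$.
\begin{itemize}
\item[(i)] The function $\sigma\varphi$ is twice epi-differentiable at $x$ for $\sigma v$, with second subderivative $\cl(\sigma Q_{x,v})$. The closure is superfluous if $\sigma=-1$.
\item[(ii)] $T_\Gamma(x,v)$ is the cone $\mathcal T(x,v)$ in \eqref{T}, and $\widehat\partial^2\varphi(x|v)$ is given by \eqref{reg}.
\item[(iii)] $z\in\partial^2\varphi(x|v)(x^*)$ if and only if there are $(x_k,v_k,x_k^*,z_k)\to(x,v,x^*,z)$ with $(x_k,v_k)\in\Gamma$ and $\ip{z_k}h\le\ip{x_k^*}w$ for all $(h,w)\in\mathcal T(x_k,v_k)$.
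\item[(iv)] $\sigma\mathcal T(x,v)\subseteq\gph\partial^2\varphi(x|v)$.
\item[(v)] If $f$ is quadratic and $g$ is affine in $(x,y)$, then
\[
\partial^2\varphi(x|v)(x^*)=\{z\mid(z,-x^*)\in N_{\mathcal T(x,v)}(0,0)\}.
\]
\end{itemize}
\end{thm}

\begin{proof}
Part (i) restates Theorems \ref{t:minus} and \ref{t:plus}. Parts (ii)--(iv) follow from Theorem \ref{t:RW} and the definitions of the normal cones. In (v), the subdifferential formulas in Theorems \ref{t:minus} and \ref{t:plus} show that $\Gamma$ is an affine image of the set of KKT triples. So $\Gamma$ is locally a finite union of polyhedra, and near $(x,v)$ it coincides with $(x,v)+T_\Gamma(x,v)$.
\end{proof}

When $v$ comes from a single solution, $\mathcal T$ can be written in terms of the index sets used in \cite{Z}.

\begin{cor}\label{c:KKT}
Let the problem be convex with $C^{2,1}$ data, and let LICQ hold on $\gph S$. Suppose that exactly one $y\in S(x)$ satisfies $L_x(x,y,u)=v$, where $\Lambda(x)=\{u\}$. Put $\nu:=\{i\mid u_i>0\}$, $\theta:=I\setminus\nu$ and $\eta:=\{1,\dots,p\}\setminus I$. Then $T_\Gamma(x,v)$ consists of the pairs $(h,\,L_{xx}h+L_{xy}d+g_x^\top e)$ such that
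\begin{equation}\label{lin}
L_{yx}h+L_{yy}d+g_y^\top e=0,\quad g_\nu'(h,d)=0,\quad e_\eta=0,\quad 0\le e_\theta\perp-g_\theta'(h,d)\ge0 .
\end{equation}
\end{cor}

\begin{proof}
By LICQ there is a matrix $E$ with $g_I'(h,Eh)=0$ for all $h$. Then $D_y(h)=Eh+D_y(0)$. Put $B:=L_{yx}+L_{yy}E$. Let $\kappa(c):=\frac12\ip{L_{yy}c}c$ on $D_y(0)$, and $\kappa:=\infty$ elsewhere. Then
\[
-\tfrac12Q_{x,v}(h)=-\tfrac12L_u''(h,Eh)+\kappa^*(-Bh).
\]
The conjugate $\kappa^*$ is convex and piecewise linear-quadratic, so the chain rule holds without a qualification condition \cite[10.22 and 11.14]{RW}. Moreover, $c\in\partial\kappa^*(-Bh)$ if and only if $d=Eh+c$ minimizes $L_u''(h,\cdot)$ over $D_y(h)$, that is, solves \eqref{lin} for some $e$. So $(h,w)\in\mathcal T(x,v)$ if and only if, for such $d$ and $e$,
\[
w=L_{xx}h+L_{xy}d+E^\top(L_{yx}h+L_{yy}d).
\]
The last term equals $-E^\top g_y^\top e=g_x^\top e$.
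\end{proof}

Thus the linearized KKT system differentiates $\bar\partial\varphi$ correctly even when the solutions have no derivative. Another consequence is a pair of second order conditions without a gap for minimax problems whose inner problem is merely concave.

\begin{cor}\label{c:minimax}
Under the assumptions of Theorem \ref{t:minus}, consider the minimization of $-\varphi(x)=\max_y\{-f(x,y)\mid g(x,y)\le0\}$. At a local minimizer $x$, one has $0\in\bar\partial\varphi(x)$ and $Q_{x,0}\le0$. A point $x$ is a local minimizer with quadratic growth if and only if $0\in\bar\partial\varphi(x)$ and $Q_{x,0}(h)<0$ for all $h\ne0$.
\end{cor}

\begin{proof}
Combine Theorem \ref{t:minus} with the characterization of these properties by the second subderivative in \cite[Theorem 13.24]{RW}.
\end{proof}

If the inner solution is unique and no constraint is active, the necessary condition is the restricted Schur complement condition of \cite[Proposition 3.2]{CKK}. For concave inner problems with $C^{2,1}$ data, the Lipschitz assumption made there is therefore unnecessary.

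\begin{example}
(a) Take $f=(y-1)^2$ and $g=(y-x,\,y+x)$, an example in which the qualification condition of \cite[Subsection 4.2]{Z} fails. At $(x,v)=(0,2)$, formula \eqref{Q} gives $Q(h)=2h^2$ for $h\ge0$ and $Q(h)=\infty$ otherwise. So $\mathcal T=(\{0\}\times\R_-)\cup\{(h,2h)\mid h\ge0\}$. Hence $\widehat\partial^2\varphi(0|2)(x^*)$ equals $(-\infty,2x^*]$ for $x^*\le0$ and is empty otherwise. This agrees with the direct computation in \cite[Section 6]{Z}.

(b) Minimize $f=y_1^4+(x_1^2+x_2^2)y_1+x_1x_2y_2$ over $[-1,1]^2$. Here $S(0)=\{0\}\times[-1,1]$, and the points of $S(x)$ lie at distance of order $|x|^{2/3}$ from $S(0)$. Quadratic growth fails, and $f$ is not concave in $x$. Theorem \ref{t:main} still applies, with $Q_{0,0}(h)=-2|h_1h_2|$.
\end{example}

\section{Exact generalized Hessians in the absence of convexity}\label{s:nonconvex}

We now drop convexity and keep (A). For $y\in S(x)$ and $u\in\Lambda(x,y)$, Fiacco's procedure solves the linear system
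\begin{equation}\label{Fi}
L_{yx}h+L_{yy}d+g_y^\top e=0,\qquad g_I'(h,d)=0,\qquad e_i=0\ \ (i\notin I)
\end{equation}
for $(d,e)$, and returns
\begin{equation}\label{w}
w=L_{xx}h+L_{xy}d+g_x^\top e .
\end{equation}
The system may be singular at every parameter. The Hessian of $L$ in $(x,y,u_I)$ is symmetric and maps a solution $(h,d,e_I)$ to $(w,0,0)$. So any two solutions at the same $(x,y,u)$ satisfy
\begin{equation}\label{sym}
\ip w{\tilde h}=\ip{\tilde w}h .
\end{equation}

\subsection{A Sard-type lemma}
We need a form of Sard's theorem in which one function is only $C^1$. The proof uses Yomdin's method of polynomial approximation \cite{Y}.

\begin{lem}\label{l:scalar}
Let $\Psi$ be $C^k$ on an open subset of $\R\times\R^N$, where $k\ge\max\{N,1\}$, and let $\chi\in C^1(\R)$. Then the set
\[
Z:=\{(t,z)\mid\Psi(t,z)=\chi(t),\ \Psi_z(t,z)=0,\ \Psi_t(t,z)\ne\chi'(t)\}
\]
projects to a null subset of the $t$-axis.
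\end{lem}

\begin{proof}
By a countable covering and a change of sign, it suffices to work in a closed cube on which $\chi'-\Psi_t\ge2\gamma>0$. Any two zeros of $\chi-\Psi$ in this cube satisfy $|t-t'|\le M|z-z'|$. If we subdivide it into cubes of side $\delta$, then $Z$ meets at most $M\delta^{-N}$ of them. Here and below, $M$ denotes constants independent of $\delta$.

On each small cube, the Taylor polynomial $\Pi$ of degree $k$ of $\Psi$ satisfies $|\Psi-\Pi|\le\varepsilon\delta^k$ and $|\nabla\Psi-\nabla\Pi|\le\varepsilon\delta^{k-1}$, where $\varepsilon\to0$ as $\delta\to0$. The points of $Z$ in this cube lie in its semialgebraic subset $\{|\Pi_z|\le\varepsilon\delta^{k-1}\}$.

This subset splits into at most $M$ cells, such that any two points of a cell are joined within it by an arc of length at most $M\delta$ along which $t$ is monotone. To see this, take a cylindrical decomposition of the whole family of these subsets, with the defining coefficients as the first coordinates and $t$ as the next; see \cite[Chapter 3]{vdD}. Each cell is the image of an open cube under a semialgebraic homeomorphism whose $t$-component is affine. The images of segments form a semialgebraic family of arcs, so each of their coordinates has a uniformly bounded number of monotonicity intervals.

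Let $(t,z)$ and $(t',z')$ be points of $Z$ in one cell, with $t\le t'$. For small $\delta$ we have $\chi'-\Pi_t\ge\gamma$ on the cube. Integrating the differential of $\chi-\Pi$ along the arc gives
\[
\gamma(t'-t)-M\varepsilon\delta^k\le(\chi-\Pi)(t',z')-(\chi-\Pi)(t,z)\le2\varepsilon\delta^k .
\]
Summing over cells and cubes, the projection has outer measure at most $M\varepsilon\delta^{k-N}$, which tends to zero.
\end{proof}

\begin{prop}\label{p:sard}
Let $\Phi$ (vector-valued) and $\Psi$ (scalar) be $C^k$, $k\ge1$, on an open subset of $\R^n\times\R^N$. Let $\chi$ be a real function that is approximately differentiable almost everywhere on an open set $U\subseteq\R^n$. For almost every $x\in U$, the following hold for all $h\in\R^n$ and all $\omega$ with $\Phi(x,\omega)=0$ and $\dim\ker\Phi_\omega(x,\omega)\le k$.
\begin{itemize}
\item[(i)] The equation $\Phi_xh+\Phi_\omega\dot\omega=0$ has a solution $\dot\omega$.
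\item[(ii)] If $\Psi(x,\omega)=\chi(x)$, then some solution also satisfies $\Psi_xh+\Psi_\omega\dot\omega=\ip{\nabla\chi(x)}h$.
\end{itemize}
\end{prop}

\begin{proof}
Up to a null set, $U$ is a countable union of sets on which $\chi$ and its approximate gradient agree with a $C^1$ function and its gradient \cite[3.1.16]{Fed}. So we may assume that $\chi\in C^1(\R^n)$. By linearity we may take $h$ to be a coordinate vector. The pairs $(x,\omega)$ at which the conclusion fails are described by equations and rank conditions on continuous matrices. They form a $\sigma$-compact set, whose projection is measurable. By Fubini's theorem we may thus assume $n=1$ and $h=1$.

Given $(x,\omega)$, choose a set $J$ of components such that the rows of $(\Phi_J)_\omega$ form a basis of the row space of $\Phi_\omega$. Then $N-|J|\le k$. For each such $J$, the set where $\Phi_J=0$ and $(\Phi_J)_\omega$ is surjective is covered by countably many $C^k$ charts $(x,z)\mapsto(x,\omega(x,z))$ with $z\in\R^{N-|J|}$. In each chart, discard the null sets that Lemma \ref{l:scalar} gives for the pairs $(\Phi_i,0)$ and $(\Psi,\chi)$.

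At the given point, the range of $\omega_z$ is $\ker\Phi_\omega$. So in the chart every $\Phi_i$ vanishes there together with its $z$-gradient. Its $x$-derivative then vanishes too, and $\dot\omega:=\omega_x$ proves (i). If the $z$-gradient of $\Psi$ is zero, the same $\dot\omega$ proves (ii). Otherwise, (ii) follows by adding a suitable element of $\ker\Phi_\omega$ to $\dot\omega$.
\end{proof}

\subsection{Fiacco's formula at almost every parameter}\label{s:ae}
Under (A) alone, neither $\varphi$ nor $-\varphi$ need be weakly convex. The existence of a Hessian is therefore part of the next statement.

\begin{thm}\label{t:ae}
Let $f$ and $g$ be of class $C^{m+1}$. At almost every $x\in X$, the gradient $\nabla\varphi$ exists and has an approximate derivative $H(x)$, and the following hold for all $y\in S(x)$, $u\in\Lambda(x,y)$ and $h\in\R^n$. One has $\nabla\varphi(x)=L_x(x,y,u)$, system \eqref{Fi} is solvable, and each of its solutions gives $w=H(x)h$ in \eqref{w}.
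\end{thm}

\begin{proof}
Apply Proposition \ref{p:sard}(i) to $\Phi=g_I$ and $\omega=y$, for each index set $I$. For almost every $x$ and each $y\in S(x)$, we obtain a matrix $E$ with $g_I'(h,Eh)=0$ for all $h$. Then $\ip{L_x(x,y,u)}h=f'(h,Eh)$ for all multipliers $u$, and $Eh\in D_y(h)$. Proposition \ref{p:up} and compactness of the unit sphere give
\[
\varphi(x+h)\le\varphi(x)+\ip{L_x(x,y,u)}h+O(|h|^2).
\]
If $\varphi$ is also differentiable at $x$, it follows that $\nabla\varphi(x)=L_x(x,y,u)$.

Fix an open ball $U$ with closure in $X$. We have just shown that almost every $x\in U$ belongs to one of the measurable sets
\[
A_j:=\{x\in U\mid\varphi(x')\le\varphi(x)+\ip{\nabla\varphi(x)}{x'-x}+j|x'-x|^2\ \text{ for all }x'\in U\}.
\]
For nonempty $A_j$, let $\varphi_j$ be the infimum of these quadratic majorants over $x\in A_j$. Then $-\varphi_j$ is weakly convex on $U$. At each $x\in A_j$, the function $\varphi_j$ is squeezed between $\varphi$ and the majorant at $x$, so $\nabla\varphi_j(x)=\nabla\varphi(x)$. By Alexandrov's theorem and the density theorem, $\nabla\varphi$ is approximately differentiable almost everywhere.

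Now let $u^1,\dots,u^l$ be the vertices of $\Lambda(x,y)$, with supports $J_1,\dots,J_l$. There are only finitely many possibilities for $(I,J_1,\dots,J_l)$. For each of them, put
\[
\omega:=(y,u^1_{J_1},\dots,u^l_{J_l}),\qquad\Phi(x,\omega):=\big(g_I(x,y),\,L_y(x,y,u^1),\dots,L_y(x,y,u^l)\big).
\]
This map is $C^m$. The $y$-gradients of the $g_i$ with $i\in J_j$ are linearly independent, because $u^j$ is a vertex. An element of $\ker\Phi_\omega$ is therefore determined by its $y$-component, and $\dim\ker\Phi_\omega\le m$.

For almost every $x$, Proposition \ref{p:sard}(i) gives solutions $(d,e^j)$ of \eqref{Fi} at all the vertices $u^j$, with a common $d$. Their convex combinations solve \eqref{Fi} at every $u\in\Lambda(x,y)$. Since the system is solvable for every $\tilde h$, identity \eqref{sym} shows that $w$ does not depend on the choice of the solution. Apply Proposition \ref{p:sard}(ii) with $\Psi$ and $\chi$ equal to corresponding components of $L_x(x,y,u^j)$ and $\nabla\varphi$. This gives $w=H(x)h$ at each vertex, and convex combinations give it at every $u$.
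\end{proof}

For $m=1$ the theorem asks only for $C^2$ data. For $m\ge2$ its smoothness cannot be lowered on the H\"older scale, as the following variant of Whitney's example \cite{W} shows.

\begin{example}\label{e:whitney}
Let $m\ge2$, $0<\alpha<1$, $s:=m-1+\alpha$ and $\lambda:=2^{-m/s}<\frac12$. Let $K\subset[0,1]^m$ be the Cantor set obtained by repeatedly keeping the $2^m$ corner cubes with ratio $\lambda$. Its points have addresses $(a_j)_{j\ge1}$ with $a_j\in\{0,\dots,2^m-1\}$. Put $\psi(y):=\sum_ja_j2^{-mj}$, so that $\psi(K)=[0,1]$. If the addresses of $y$ and $y'$ first differ at place $j$, then
\[
|y-y'|\ge(1-2\lambda)\lambda^{j-1},\qquad|\psi(y)-\psi(y')|\le\lambda^{s(j-1)}.
\]
Hence $|\psi(y)-\psi(y')|\le M|y-y'|^s$.

To each point $(x',y')$ of the compact set $Z:=\{(\psi(y),y)\mid y\in K\}$, attach the polynomial $(x,y)\mapsto(x-x')^2$. At another point $(x,y)\in Z$, its value is $O(|y-y'|^{2s})$ and its $x$-derivative is $O(|y-y'|^s)$. Its other derivatives do not depend on $(x',y')$. Since $2s\ge s+1=m+\alpha$, these polynomials form a Whitney field of class $C^{m,\alpha}$. Its Whitney extension \cite[Chapter VI, Theorem 4]{St} is $C^{m,\alpha}$. It is also nonnegative, because off $Z$ it combines these polynomials with nonnegative weights.

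Let $f$ be the sum of this extension and a nonnegative $C^\infty$ function that vanishes exactly on $Z$, to infinite order. Take $X=(0,1)$ and $g=|y|^2-m-1$. Then $\varphi\equiv0$ and $S(x)=\psi^{-1}(x)$. At every solution the constraint is inactive, $f_{xx}=2$, $f_{xy}=0$ and $f_{yy}=0$. So \eqref{w} returns $2h$ instead of $0$, at every $x\in X$.
\end{example}

\subsection{Kinks and the limiting generalized Hessian}
A null set of parameters can carry a part of $\Gamma$ of positive $n$-dimensional measure, so Theorem \ref{t:ae} does not yet describe the generalized Hessian. Assume (H$_-$), which by Proposition \ref{p:H}(i) covers both settings of \cite[Subsection 5.2]{Z}. Then
\[
\bar\partial\varphi(x)=\co\bigcup_{y\in S(x)}P(x,y).
\]
Indeed, $\varphi'(x;\cdot)\le\ell_y$ gives the inclusion $\supseteq$, and taking limits of gradients gives the converse.

Each $(x,v)\in\Gamma$ thus has a \emph{representation} $v=\sum_{s=0}^la_sv^s$, where $l\le n$, $a_s>0$, $\sum_sa_s=1$ and
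\[
v^s=L_x(x,y^s,u^s),\qquad y^s\in S(x),\qquad u^s\in\Lambda(x,y^s).
\]
To it we attach the linear space $\mathcal L$ of all $(h,w)$ such that
\begin{equation}\label{Lsub}
\ip{v^s-v}h=0\ \text{ for all }s,\qquad w\in\sum_sa_sw^s+\operatorname{span}\{v^s-v\mid s=0,\dots,l\},
\end{equation}
where each $w^s$ is obtained by \eqref{w} from some solution of \eqref{Fi} at $(x,y^s,u^s)$.

Measure on $\Gamma$ means $n$-dimensional Hausdorff measure. A subspace is an \emph{essential limit} of $\mathcal L$ at $(\bar x,\bar v)$ if, for every $\varepsilon>0$, it lies within $\varepsilon$ of $\mathcal L$ in the Grassmannian on a subset of $\Gamma$ of positive measure within $\varepsilon$ of $(\bar x,\bar v)$. This is a measure-theoretic variant of the subspace derivatives in \cite{GO22}.

\begin{thm}\label{t:graph}
Let {\rm(H$_-$)} hold, and let $f$ and $g$ be of class $C^{(n+1)(m+p+2)}$.
\begin{itemize}
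\item[(i)] For almost every $(x,v)\in\Gamma$ and each of its representations, $\dim\mathcal L=n$ and
\[
T_\Gamma(x,v)=\gph\widehat\partial^2\varphi(x|v)=\mathcal L .
\]
\item[(ii)] Let $(\bar x,\bar v)\in\Gamma$ be arbitrary, and let $\mathcal E$ be the union of the essential limits of $\mathcal L$ at this point. Then $\mathcal E\subseteq\gph\partial^2\varphi(\bar x|\bar v)$. If $\frac\rho2|\cdot|^2-\varphi$ is strongly convex near $\bar x$, then for all $\zeta\in\R^n$,
\begin{equation}\label{slice}
\co\{h\mid\rho h-\zeta\in\partial^2\varphi(\bar x|\bar v)(h)\}=\co\{h\mid(h,\rho h-\zeta)\in\mathcal E\}.
\end{equation}
\end{itemize}
\end{thm}

\begin{proof}
(i) Take a closed ball in $X$ on which $\psi:=\frac\rho2|\cdot|^2-\varphi$ is strongly convex, and extend $\psi$ by $\infty$ outside it. Then $R:=\nabla\psi^*$ is Lipschitz. Above the interior of the ball, $\Gamma$ has the bi-Lipschitz Minty parametrization $\xi\mapsto(R(\xi),\rho R(\xi)-\xi)$ by an open subset of $\R^n$. Wherever $A:=\nabla R(\xi)$ exists,
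\begin{equation}\label{minty}
T_\Gamma(x,v)=\{(A\zeta,\rho A\zeta-\zeta)\mid\zeta\in\R^n\}.
\end{equation}

Fix $l$ and the active sets $I_0,\dots,I_l$; there are finitely many choices. Regard $\xi$ as the parameter. Let $\omega$ collect $x$, the pairs $(y^s,u^s_{I_s})$ and $a_1,\dots,a_l$, with $a_0:=1-a_1-\dots-a_l$. Write $L^s:=L(x,y^s,u^s)$. A representation of the point with parameter $\xi$ solves the system $\Phi(\xi,\omega)=0$ given by
\[
\rho x-\sum_sa_sL_x^s=\xi,\qquad L_y^s=0,\qquad g_{I_s}(x,y^s)=0,\qquad L^s=L^0\qquad(s=0,\dots,l).
\]
Since $\dim\omega\le2n+(n+1)(m+p)$, the map $\Phi$ is smooth enough for Proposition \ref{p:sard}. The linearized system in the parameter direction $\zeta$ has a solution with $x$-component $h$ exactly when $(h,\rho h-\zeta)\in\mathcal L$. Here we use that the derivative of $L^s$ is $\ip{v^s}h$, and that the vectors $v^s-v^0$ span the same space as the vectors $v^s-v$.

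By Proposition \ref{p:sard}(i), for almost every $\xi$ the map $(h,w)\mapsto\rho h-w$ sends $\mathcal L$ onto $\R^n$. By \eqref{sym} and \eqref{Lsub}, the symplectic form $\ip w{\tilde h}-\ip{\tilde w}h$ vanishes on $\mathcal L$, so $\dim\mathcal L\le n$. Hence the map is bijective, and $h$ is determined by $\zeta$. Proposition \ref{p:sard}(ii), with $\Psi=x_i$ and $\chi=R_i$, gives $h=A\zeta$. So $\mathcal L$ is the space \eqref{minty}. Being Lagrangian, it is its own symplectic complement, and that complement is the graph of $\widehat\partial^2\varphi(x|v)$. The Lagrangian property also shows that $A$ is symmetric.

(ii) The inclusion follows from (i) by taking limits of regular normals. Put $\bar\xi:=\rho\bar x-\bar v$. The linear change of variables from $\gph R$ to $\Gamma$ and the scalarization formula \cite[9.24]{RW} give
\[
\{h\mid\rho h-\zeta\in\partial^2\varphi(\bar x|\bar v)(h)\}=D^*R(\bar\xi)(\zeta)=\partial\ip\zeta R(\bar\xi).
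\]
By \cite[Theorem 2.5.1]{C}, the convex hull of this set is the convex hull of the limits of $\nabla R(\xi_k)\zeta$, where $\xi_k\to\bar\xi$ outside any prescribed null set. Discard the exceptional set in (i). Discard also the null set of those $\xi$ for which $(\xi,\nabla R(\xi))$ lies outside the support of the image of Lebesgue measure under $\xi\mapsto(\xi,\nabla R(\xi))$. The remaining limits of $\nabla R(\xi_k)$ correspond through \eqref{minty} exactly to the essential limits of $\mathcal L$. This proves \eqref{slice}.
\end{proof}

\section{Final discussion and open questions}\label{s:final}

Formula \eqref{reg} uses only first and second derivatives of the data on $\{x\}\times S(x)$. For the limiting generalized Hessian, Theorem \ref{t:main}(iii) also uses nearby parameters, and this cannot be avoided. Gfrerer and Outrata \cite{GO16} showed that second derivatives at the reference point do not determine the limiting coderivative of a normal cone mapping. Here even the full Taylor series is insufficient.

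To see this, minimize $f=\tau(x)y$ subject to $y^2\le1$, where $\tau(x):=e^{-1/x^2}\sin(1/x)$ and $\tau(0):=0$. This is a smooth convex problem satisfying LICQ, and $\varphi=-|\tau|$. The points $(1/(k\pi),0)$ lie inside vertical segments of $\Gamma$, so $\partial^2\varphi(0|0)(0)=\R$. The objective $f=0$ has the same derivatives of all orders on $\{0\}\times\R$, yet it gives $\partial^2\varphi(0|0)(0)=\{0\}$.

The Newton scheme proposed in \cite[Section 6]{Z} needs an element of the generalized Hessian at each step, and an upper estimate cannot certify one. Theorem \ref{t:main}(iv) does. In the setting of Corollary \ref{c:KKT}, for instance, any solution of \eqref{lin} with $h=-x^*$ gives $-w\in\partial^2\varphi(x|v)(x^*)$, with $w$ as in \eqref{w}. Solving \eqref{lin} amounts to one convex quadratic program. In the nonconvex case, Theorem \ref{t:graph} gives such elements by linear algebra at almost every point of $\Gamma$. We make no claim here about the convergence of that scheme.

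Two questions remain. For convex problems that satisfy neither (H$_+$) nor (H$_-$), Theorem \ref{t:exp} holds, but we have no formula for $T_\Gamma$. Also, the order of smoothness in Theorem \ref{t:graph} has not been optimized. Example \ref{e:whitney} shows that $C^{m,\alpha}$ with $\alpha<1$ is insufficient, and we do not know whether $C^{m+1}$ suffices.

\end{document}
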